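# Why Is the Student Not the Teacher? Self-Distillation Removes a Rotation Left by Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee et al. (2023) adapt a pre-trained encoder by further pre-training a teacher and then training a student, from the same initial weights, on the same loss plus a feature-matching term. An optimal teacher already minimizes the student's objective. We ask why the student differs from it, and why it should end closer to the initial weights. We give a mechanism that needs no weight decay, early stopping, noise or new initialization. In a class of linear encoders of any depth, training acts on the pre-trained features by a stretch, fixed by what is learned, and a rotation, fixed by the path taken. On whitened data, feature matching keeps the stretch and removes the rotation exactly, in one round and for every teacher. This can raise source-domain accuracy from nearly chance to perfect without source data. For any smooth encoder we compute the leading effect of self-distillation on small updates. For wide ReLU networks of any depth, on any data with a nonsingular tangent kernel, we prove that this effect strictly reduces the expected squared distance from initialization.

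## 1 Introduction

Further pre-training adapts an encoder to a target domain before fine-tuning (Gururangan et al., 2020). Lee et al. (2023) improve it by running it twice. The first run produces a teacher. The second restarts from the pre-trained weights and is also asked to reproduce the teacher's hidden representations. They report that the resulting student generalizes better and stays closer to the pre-trained weights. Most of the gain comes in the first round, and matching the teacher's predictions is less effective than matching its representations.

These observations are puzzling. The distillation term vanishes at the teacher, so a teacher that minimizes the pretext loss also minimizes the student's objective. The two runs share their data, architecture and initialization. The analysis of Lee et al. obtains a difference by dropping the pretext loss and adding a ridge penalty to a one-layer model, and it shows that an upper bound on the distance from initialization decreases. Without the penalty, that model's student, trained from the teacher's initialization, converges to the teacher.

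We show that depth changes the answer. The weights of a deep encoder depend on the whole path followed by its training features. The teacher sees those features through a decoder, which makes it learn some directions before others. This bends the path, and the bend leaves a trace in the weights that the training features do not reveal. The student is given the destination and weights all feature directions equally, so it avoids this detour.

We make three contributions.

- For a class of deep linear encoders, we prove that self-distillation computes a polar decomposition. Among all encoders that training can reach with the teacher's target features, the student is the unique closest one to the initialization and distorts the pre-trained features least (Theorem 1).
- We compute how much is removed, for every weight on the pretext loss, for small updates and for large planar ones (Theorem 2). The difference can be that between chance and perfect accuracy (Corollary 1).
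- We derive the leading effect for any smooth encoder (Theorem 3). We prove that it has the favorable sign on average for wide deep ReLU networks, with no whitening (Theorem 4).

## 2 Related Work

**Self-Distillation.** Existing analyses trace the gap between student and teacher to a ridge penalty (Mobahi et al., 2020; Pareek et al., 2024; Dang et al., 2026), early stopping (Nagarajan et al., 2023), gradient noise (Safaryan et al., 2023), or an independent initialization (Allen-Zhu & Li, 2023). For linear classifiers, Phuong & Lampert (2019) show that the student recovers the teacher on the span of the data. None of the four ingredients is present here. To our knowledge, it has not been shown before that self-distillation regularizes without them.

**Fine-tuning of Linear Networks.** Kumar et al. (2022) show that fine-tuning distorts pre-trained features. Shachaf et al. (2021) prove that a balanced deep network with scalar output multiplies its predictor off the data span by a positive number. Our stretch is a matrix analogue of that number, and our rotation has no scalar counterpart. We use the conservation laws of Arora et al. (2018) and Du et al. (2018), and the decoupled solutions of Saxe et al. (2014). Closed end-to-end dynamics of the kind in Lemma 1 are also known (Marcotte et al., 2025). These works do not compare a teacher with its student.

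**Path Dependence of Training.** Non-commuting gradients obstruct a path-independent description of implicit bias (Gunasekar et al., 2017; Li et al., 2022). Their Lie brackets have been linked to forgetting across tasks (Dherin, 2023; Kwapong, 2026). Roberts et al. (2022) show that fully trained networks of finite width depend on the training algorithm. Theorem 3 is an expansion of this type, in the iterated integrals familiar from control theory (Fliess, 1981). For two layers, our rotation is the classical Thomas–Wigner rotation of a product of Lorentz boosts. Path dependence itself is therefore known. Our contribution is to determine the direction in which self-distillation changes it.

## 3 Method

### 3.1 Preliminaries

**Problem Statement.** An encoder $f_\theta$ with values in $\mathbb R^p$ and a decoder with parameters $\phi$ start at $(\theta_{\rm init},\phi_{\rm init})$. The target inputs are $x_1,\dots,x_n$. Losses are twice continuously differentiable in the features and in $\phi$. All training is by gradient flow in time $\tau$. The teacher is trained on a pretext loss $\mathcal L_{\rm pre}(\theta,\phi)$, such as masked auto-encoding.

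**Self-Distillation.** The student restarts from $(\theta_{\rm init},\phi_{\rm init})$ and is trained on

$$
\lambda\,\mathcal L_{\rm pre}(\theta,\phi)+\frac1{2n}\sum_{i=1}^n\|f_\theta(x_i)-f_{\rm teacher}(x_i)\|^2 . \tag{1}
$$

We denote the student by $\theta_\lambda$ and the teacher by $\theta_\infty$. Lee et al. weight the two terms equally. They also test smaller weights, including pure feature matching, $\lambda=0$.

### 3.2 Quadratic Pretext Losses

Theorem 1 allows any decoder. The other theorems use

$$
\mathcal L_{\rm pre}(\theta)=\frac1{2n}\sum_{i=1}^n\|Af_\theta(x_i)-y_i\|^2,\qquad Q=A^\top A\succ0, \tag{2}
$$

where a frozen linear decoder $A$ reconstructs a hidden part $y_i$ from a visible part $x_i$. Let $f_i^*$ be the minimizing features. In the settings below, the teacher is trained to convergence and attains them. Up to constants, both runs then minimize

$$
\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-f_i^*)^\top Q_\lambda(f_\theta(x_i)-f_i^*),\qquad Q_\lambda=I+\lambda Q,\quad Q_\infty=Q. \tag{3}
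$$

We use an eigenbasis of $Q$ as feature coordinates and write $q_i(\lambda)$ for the eigenvalues of $Q_\lambda$. The objectives (3) all have the same minimizers, so any effect of $\lambda$ comes from the path.

## 4 Theoretical Analysis

All proofs are in Appendix A.

### 4.1 Deep Linear Encoders

We add layers to the model of Lee et al. Let $f_\theta(x)=W_L\cdots W_1\varphi(x)$, with a fixed map $\varphi$ into $\mathbb R^d$, $W_1\in\mathbb R^{p\times d}$, and $W_l\in\mathbb R^{p\times p}$ for $l\ge2$. Put $k=L-1\ge1$. Let the columns of $B$ be an orthonormal basis of $\mathcal V=\operatorname{span}\{\varphi(x_i)\}$, and let $\Sigma=\frac1n\sum_iB^\top\varphi(x_i)\varphi(x_i)^\top B\succ0$. Throughout this subsection we assume:

- **(A1)** The pre-trained matrices $W_2,\dots,W_L$ are orthogonal.
- **(A2)** The target domain is new: the pre-trained $W_1$ vanishes on $\mathcal V$, and $\varphi$ maps every input used by $\mathcal L_{\rm pre}$, masked or not, into $\mathcal V$.

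For example, (A2) holds for a new vocabulary whose embeddings start at zero. At every time of training,

$$
f_\theta(x)=MB^\top\varphi(x)+Hf_{\theta_{\rm init}}(x),
$$

where $M=W_L\cdots W_1B$ and $H=(W_L\cdots W_2)(W_L^{\rm init}\cdots W_2^{\rm init})^\top$. Thus $M$ records what was learned on the target domain, and $H-I$ is the distortion of the pre-trained features.

Define $S(M)$ to be the unique symmetric matrix $S\succeq I$ with

$$
S^{2k}(S^2-I)=MM^\top,
$$

and call $P(M)=S(M)^k$ the *stretch*.

**Theorem 1.** *Let $\Sigma=I$. Let the teacher be trained for any length of time on any pretext loss satisfying (A2), with a possibly nonlinear and trainable decoder. Let $M_*$ be its value of $M$, and put $P=P(M_*)$.*

1. *The teacher has $H_\infty=PO$ for some rotation $O\in SO(p)$.*
2. *The student with $\lambda=0$ converges, with $M=M_*$ and $H_0=P$. Further rounds return the same student.*
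3. *In every unitarily invariant norm, each layer of this student is at least as close to its initial value as the corresponding layer of the teacher. Moreover,*
$$
\|\theta_0-\theta_{\rm init}\|_2<\|\theta_\infty-\theta_{\rm init}\|_2\quad\text{unless }\theta_0=\theta_\infty,
$$
$$
\|H_0-I\|_F^2\le\|H_\infty-I\|_F^2-\|O-I\|_F^2 .
$$
4. *Fine-tune both encoders on labels for $x_1,\dots,x_n$, starting from the same head. At all times their heads and training losses agree, while $H_\infty(\tau)=H_0(\tau)O$.*
5. *There are $C,\eta_0>0$, depending only on $M_*$ and $L$, with the following property. If a student with $\lambda>0$ satisfies $\lambda\|\nabla_M\mathcal L_{\rm pre}\|_F\le\eta\le\eta_0$ up to time $\tau$, then*
$$
\|M(\tau)-M_*\|_F+\|H(\tau)-P\|_F\le C(e^{-\tau}+\eta+\eta^2\tau).
$$

The student $\theta_0$ depends only on $M_*$. Part 3 therefore makes it optimal among all encoders with those target features that any such training can reach. Part 4 says that fine-tuning neither detects nor removes the relative rotation. By part 5, keeping the pretext loss costs only $O(\eta)$ even at times of order $1/\eta$, when that loss alone could have moved the weights by order one.

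The condition $\Sigma=I$ concerns only the distillation term. It can be enforced on any data by weighting the residuals with the pseudo-inverse of the Gram matrix of the $\varphi(x_i)$.

The next theorem measures the rotation. It needs no whitening and covers every $\lambda$.

**Theorem 2.** *Let the pretext loss be (2), with minimizer $M_*$, and let $\Sigma\succ0$ be arbitrary. For each $\lambda\in[0,\infty]$ the flow converges, with $M=M_*$ and $H_\lambda=P(M_*)O_\lambda$, where $O_\lambda\in SO(p)$.*

1. *As $M_*\to0$,*
$$
\|H_\lambda-I\|_F^2=\frac{k^2}4\sum_{i,j}(M_*M_*^\top)_{ij}^2\left[1+\left(\frac{q_i(\lambda)-q_j(\lambda)}{q_i(\lambda)+q_j(\lambda)}\right)^2\right]+O(\|M_*\|_F^6).
$$
2. *Let $p=2$, $\dim\mathcal V=1$ and $M_*=Rz_*$ with $\|z_*\|=1$. As $R\to\infty$, $O_\lambda$ converges to the rotation that carries the direction of $Q_\lambda z_*$ to $z_*$.*

The leading term in part 1 and the magnitude of the angle in part 2 are both nondecreasing in $\lambda$. For small updates, the rotation has the same order as the unavoidable stretch. For large updates, it can approach a right angle.

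**Corollary 1.** *For every $L\ge2$ and $\eta>0$, there are a masked auto-encoding problem with a frozen decoder, a binary source task, and a fixed linear head with the following source errors.*

| Encoder | Source error |
|---|---|
| Pre-trained | $0$ |
| Teacher | $>1/2-\eta$ |
| Student, $\lambda=1$ | $<\eta$ |
| Student, $\lambda=0$ | $0$ |

*The teacher and both students have identical features on the target data.*

Some isotropy of the encoder, such as (A1), is necessary. If we replace $f_\theta$ by $Af_\theta$ for an invertible $A$ and use the decoder $A^{-1}$, the teacher and the $\lambda=0$ student exchange trajectories.

### 4.2 Nonlinear Encoders

We now drop (A1) and (A2). Let $F(\theta)=[f_\theta(x_1),\dots,f_\theta(x_n)]\in\mathbb R^{p\times n}$ be smooth near $\theta_{\rm init}$, with surjective Jacobian $J$ there. Let $\Theta=JJ^\top$, and let $\Pi$ be the orthogonal projection onto $\ker J$. Greek indices denote orthonormal coordinates on $\mathbb R^{p\times n}$. Set

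$$
T_{\alpha\beta}=\Pi\,\nabla^2F_\alpha\,\nabla F_\beta\quad\text{at }\theta_{\rm init}.
$$

Suppose that the features minimizing (2) are $F(\theta_{\rm init})+\varepsilon Y$. Let $\xi$ solve the linear equation $\dot\xi=Q_\lambda(Y-\Theta\xi)$ with $\xi(0)=0$, and define

$$
X_\lambda=\sum_{\alpha,\beta}T_{\alpha\beta}\int_0^\infty\xi_\alpha\dot\xi_\beta\,d\tau . \tag{4}
$$

**Theorem 3.** *Fix $\lambda,\lambda'\in[0,\infty]$. For small $\varepsilon$, both flows converge and attain the minimizing features, and*

$$
\theta_{\lambda'}-\theta_\lambda=\varepsilon^2(X_\lambda-X_{\lambda'})+O(\varepsilon^3),
$$

$$
\|\theta_{\lambda'}-\theta_{\rm init}\|^2-\|\theta_\lambda-\theta_{\rm init}\|^2=\varepsilon^4\big(\|X_{\lambda'}\|^2-\|X_\lambda\|^2\big)+O(\varepsilon^5).
$$

The symmetric part of the integral in (4) depends only on $\xi(\infty)=\Theta^{-1}Y$. Student and teacher therefore differ through the signed areas swept by $\xi$, paired with the projected Lie brackets $T_{\alpha\beta}-T_{\beta\alpha}$. A linearized network does not see this difference.

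Its sign is not evident, because the data kernel also bends the path and the decoder might compensate for it. We show that in wide ReLU networks it cannot do so on average.

Consider a network of depth $L\ge2$ and hidden width $m$:

$$
x^0=x,\qquad x^l=\sqrt{2/m}\,\operatorname{relu}(W_lx^{l-1})\quad(l<L),\qquad f_\theta(x)=W_Lx^{L-1}.
$$

Let $\theta_{\rm init}$ have independent standard Gaussian entries. As $m\to\infty$, $\Theta$ converges in probability to the map $\xi\mapsto\xi K$, where $K\in\mathbb R^{n\times n}$ is the neural tangent kernel (Jacot et al., 2018; Yang, 2020). If $K\succ0$, Theorem 3 applies with probability tending to one. Give $Y$ independent standard Gaussian entries and put $\mathcal E_m(\lambda)=\mathbb E_Y\|X_\lambda\|^2$.

**Theorem 4.** *Fix any depth $L\ge2$, any data with $K\succ0$, and any $Q\succ0$ that is not a multiple of $I$.*

1. *For every $\lambda'\in(0,\infty]$, and in particular for the teacher, there are $\lambda_0,c>0$ such that for each $\lambda\in[0,\lambda_0]$,*
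$$
\mathbb P\big(\mathcal E_m(\lambda')-\mathcal E_m(\lambda)\ge c/m\big)\to1\quad\text{as }m\to\infty. \tag{5}
$$
2. *If the condition number of $K$ is at most $2+\sqrt3$, then for every pair $0\le\lambda<\lambda'\le\infty$, (5) holds with some $c>0$.*

The proof rests on two positivity facts. The squared norms of the relevant $T_{\alpha\beta}$ form, asymptotically, a positive semidefinite matrix. The learning rates enter through $\operatorname{sech}^2$, whose Fourier transform is positive.

## 5 Comparison with Reported Experiments

We ran no experiments, but the theory can be compared with the ablations of Lee et al.

**Prediction Matching.** Under (2), matching the decoder's outputs adds a multiple of the same quadratic form $Q$. This only rescales time, so the student equals the teacher. The reported accuracies on CUB are $55.27$ for prediction matching and $55.72$ for further pre-training alone.

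**Removing the Pretext Loss.** Our mechanism is fully active at $\lambda=0$. On CUB, pure feature matching reaches $57.60$ and the full method reaches $58.06$. The SCIERC results fit less well: there the pretext loss helps, which our mechanism does not explain.

**Multiple Rounds.** A student that attains the teacher's features hands the next student the same objective, so later rounds change nothing. The reported gains after the first round are marginal.

## 6 Conclusion

Self-distillation can regularize even when it leaves the set of minimizers unchanged, because it discards the path by which the teacher reached its features. We proved this globally for a class of deep linear encoders, and to leading order for wide ReLU networks.

All our results concern gradient flow, and Theorems 2–4 use a frozen linear decoder. Theorem 4 models the initial weights as Gaussian and takes $\varepsilon\to0$ before $m\to\infty$, so it does not cover updates that change activation patterns. We have not established how much of the gain in transformers trained with AdamW is due to this mechanism.

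## Appendix A: Proofs

In the setting of Section 4.1, orthogonal changes of the hidden bases preserve the encoder, the flow and all distances. We may therefore take $W_l^{\rm init}=I$ for $l\ge2$, so that $H=W_L\cdots W_2$. Put $U=W_1B$.

By (A2), each loss depends on the encoder only through $M=HU$, and $W_1$ is constant on $\mathcal V^\perp$. If $G$ is the negative gradient of the loss with respect to $M$, then

$$
\dot U=H^\top G,\qquad \dot W_l=(W_L\cdots W_{l+1})^\top G\,(W_{l-1}\cdots W_2U)^\top,\qquad U(0)=0. \tag{6}
$$

The map $\nu\mapsto\nu^k(\nu-1)$ is a bijection from $[1,\infty)$ to $[0,\infty)$ with positive derivative. Hence $S(M)$ is well defined and smooth in $M$.

**Lemma 1.** *Let (6) hold for any piecewise continuous $G$, and write $S=S(M)$. Then $W_LW_L^\top=S^2$, every $W_l$ with $l\ge2$ has the singular values of $S$, and $UU^\top$ has the eigenvalues of $S^2-I$. Also $H=S^kO$ with $O\in SO(p)$, and*

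$$
\dot H=\sum_{j=0}^{k-1}S^{2j}GM^\top S^{-2-2j}H, \tag{7}
$$

$$
\dot M=\mathcal K_M(G):=S^{2k}G+\sum_{j=0}^{k-1}S^{2j}GM^\top S^{-2-2j}M. \tag{8}
$$

*The operator $\mathcal K_M$ is self-adjoint and satisfies $\mathcal K_M\succeq\mathrm{Id}$. Finally, $\dot O=\omega_M[\dot M]\,O$, where $\omega_M$ is a linear map depending smoothly on $M$ alone.*

*Proof.* Differentiation using (6) gives the conservation laws

$$
W_2^\top W_2=I+UU^\top,\qquad W_{l+1}^\top W_{l+1}=W_lW_l^\top\quad(2\le l<L). \tag{9}
$$

So $W_2,\dots,W_L$ have the same singular values, all at least one. Put $\tilde S=(W_LW_L^\top)^{1/2}$. Induction using (9) gives

$$
(W_L\cdots W_{l+1})(W_L\cdots W_{l+1})^\top=\tilde S^{2(L-l)},\qquad (W_l\cdots W_2)^\top(W_l\cdots W_2)=(W_2^\top W_2)^{l-1}.
$$

Thus $H=\tilde S^kO$ with $O$ orthogonal, and $\det O=1$ by continuity. Taking the $k$-th root of $H^\top H$ gives $W_2^\top W_2=O^\top\tilde S^2O$. Therefore

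$$
MM^\top=H(W_2^\top W_2-I)H^\top=\tilde S^{2k}(\tilde S^2-I),
$$

so $\tilde S=S$.

By (6), $\dot H=\sum_{j=0}^{k-1}S^{2j}GU^\top(O^\top S^2O)^{k-1-j}$. Substituting $U=O^\top S^{-k}M$ gives (7). Then $\dot M=\dot HU+HH^\top G$ gives (8).

Each term of (8) multiplies $G$ on both sides by positive semidefinite matrices, and $S\succeq I$. This proves the claim about $\mathcal K_M$. Finally, $\dot OO^\top=P^{-1}(\dot HH^{-1}P-\dot P)$ with $P=P(M)$. By (7) and $G=\mathcal K_M^{-1}\dot M$, this expression is smooth in $M$ and linear in $\dot M$. ∎

### A.1 Proof of Theorem 1

**Part 1** is contained in Lemma 1.

**Part 2.** Here $G=M_*-M$, so (8) gives $\|M-M_*\|_F\le e^{-\tau}\|M_*\|_F$. By Lemma 1 the weights stay bounded. By (6) they converge.

Take a singular value decomposition $M_*=\sum_i\mu_ia_ib_i^\top$. The flow (6) preserves the family

$$
U=\sum_iu_ia_ib_i^\top,\qquad W_2=\dots=W_L=I+\sum_i(w_i-1)a_ia_i^\top,
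$$

which contains the initialization. The matrices $W_l$ are symmetric, are never singular, and start at $I$. They are therefore positive definite. Hence $W_l=S(M)$ and $O=I$ at all times, and $H_0=P$. The next round has the same target $M_*$ and repeats the same flow.

**Part 3.** Write $S=S(M_*)$. The displacement of the first layer is $UB^\top$. By Lemma 1 it has the same singular values for teacher and student.

For the other layers we use the inequality of Mirsky (1960). In any unitarily invariant norm, the distance between two matrices is at least the distance between the diagonal matrices of their ordered singular values. The teacher's layers thus satisfy $\|W_l-I\|\ge\|S-I\|$, and the right side is the student's value.

Equality in the Frobenius norm means $\operatorname{tr}W_l=\operatorname{tr}S$. A matrix whose trace equals the sum of its singular values is symmetric positive semidefinite. If equality holds for all $l\ge2$, then $W_LW_L^\top=S^2$ and (9) give $W_l=S$ for all of them. Then $U=P^{-1}M_*$, and teacher and student coincide.

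Finally, since $P\succeq I$,

$$
\|PO-I\|_F^2-\|P-I\|_F^2=\operatorname{tr}\big(P(I-O)(I-O)^\top\big)\ge\|I-O\|_F^2 .
$$

**Part 4.** By (8), $M$ and the head satisfy a closed differential equation, with the same initial value in both runs. They therefore agree. Equation (7) is then the same linear equation for $H$ in both runs, and it commutes with right multiplication by the constant matrix $O$.

**Part 5.** Now $G=M_*-M+E$ with $\|E\|_F\le\eta$. Let $\bar M$ be the trajectory of part 2 and put $\Delta=M-\bar M$. Then

$$
\dot\Delta=-\mathcal K_M\Delta+(\mathcal K_M-\mathcal K_{\bar M})(M_*-\bar M)+\mathcal K_ME .
$$

While $\|\Delta\|_F\le1$, this gives $\frac d{d\tau}\|\Delta\|_F\le(-1+Ce^{-\tau})\|\Delta\|_F+C\eta$. Grönwall's inequality yields $\|\Delta\|_F\le C\eta$, and hence $\|\dot\Delta\|_F\le C\eta$. For small $\eta_0$, the condition $\|\Delta\|_F\le1$ therefore persists.

Let $O(\tau)$ now denote this student's rotation, and put $N=\omega_{M_*}[\Delta]$. Part 2 shows that $\omega_{\bar M}[\dot{\bar M}]=0$. Thus

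$$
\omega_M[\dot M]-\dot N=(\omega_M-\omega_{\bar M})[\dot{\bar M}]+(\omega_M-\omega_{M_*})[\dot\Delta],
$$

which has norm at most $C(\eta e^{-\tau}+\eta^2)$. Both $N$ and $\dot N$ have norm at most $C\eta$. So a bound of the same form holds for

$$
\frac d{d\tau}\big[(I-N)O\big]=\big[(I-N)(\omega_M[\dot M]-\dot N)-N\dot N\big]O .
$$

Integration gives $\|O(\tau)-I\|_F\le C(\eta+\eta^2\tau)$. The claim follows from $H=P(M)O$ and $\|M-M_*\|_F\le C(e^{-\tau}+\eta)$. ∎

### A.2 Proof of Theorem 2

For (3) we have $G=Q_\lambda(M_*-M)\Sigma$. Its value $V$ satisfies $\dot V=-\langle G,\mathcal K_MG\rangle\le-\|G\|_F^2\le-cV$. Hence $M\to M_*$ exponentially, and the weights converge as before. The case $\lambda=\infty$ shows that the teacher attains $M_*$, which justifies (3) for the students. Write $q_i=q_i(\lambda)$.

**Part 1.** Put $\varepsilon=\|M_*\|_F$. Then $M=O(\varepsilon)$ and $G=O(\varepsilon e^{-c\tau})$. Lemma 1 shows that $S$, $H$ and $\mathcal K_M$ differ from the identity by $O(\varepsilon^2)$, uniformly in time. So (7) gives

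$$
H_\lambda-I=k\int_0^\infty GM^\top d\tau+O(\varepsilon^4).
$$

Choose $B$ so that $\Sigma=\operatorname{diag}(\sigma_a)$. Variation of constants in (8) gives, after decreasing $c$,

$$
M_{ia}=(M_*)_{ia}(1-e^{-q_i\sigma_a\tau})+O(\varepsilon^3e^{-c\tau}).
$$

The integral $\int_0^\infty q_i\sigma_ae^{-q_i\sigma_a\tau}(1-e^{-q_j\sigma_a\tau})\,d\tau=q_j/(q_i+q_j)$ does not depend on $a$. Therefore

$$
(H_\lambda-I)_{ij}=\frac k2(M_*M_*^\top)_{ij}\Big(1-\frac{q_i-q_j}{q_i+q_j}\Big)+O(\varepsilon^4).
$$

Square and sum. The terms linear in $q_i-q_j$ cancel between $(i,j)$ and $(j,i)$.

**Part 2.** Now $M,U,G\in\mathbb R^2$. The matrix $S^2$ has eigenvalue $\nu=1+\|U\|^2$ along $M$ and eigenvalue $1$ perpendicular to it. Put $h=\nu^{k/2}$, so that $\|M\|^2=h^2(\nu-1)$. Summing the geometric series in (8) gives

$$
\mathcal K_M=h^2(I+\beta\hat M\hat M^\top),\qquad \beta=k(1-1/\nu)\in[0,k],
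$$

where $\hat M=M/\|M\|$.

Let $\alpha$ be the polar angle of $M$ and $\chi$ the angle of $O$. The subscript $\perp$ denotes the component along $\hat M$ rotated by $\pi/2$. The vector $U=O^\top M/h$ has angle $\alpha-\chi$. From $\dot M=\mathcal K_MG$ and $\dot U=O^\top P(M)G$ we obtain

$$
\|M\|\dot\alpha=h^2G_\perp,\qquad \|U\|(\dot\alpha-\dot\chi)=G_\perp .
$$

Hence, wherever $M\ne0$,

$$
\dot\chi=(1-1/h)\,\dot\alpha . \tag{10}
$$

Put $z=M/R$ and change time by $ds=\Sigma h^2d\tau$. Then

$$
z'=(I+\beta\hat M\hat M^\top)g,\qquad g=Q_\lambda(z_*-z).
$$

The constants below do not depend on $R$. The function $V=\frac12(z-z_*)^\top Q_\lambda(z-z_*)$ satisfies $V(s)\le V(0)e^{-cs}$. With $g_*=Q_\lambda z_*$, it follows that

$$
z\cdot g_*\ge V(0)-V(s)\ge c\min(s,1).
$$

Thus $\|z\|\ge c\min(s,1)$. Measuring $\alpha$ from $g_*$, we also have $|\alpha|<\pi/2$, and $\alpha(0+)=0$ because $z'(0)=g_*$. Moreover,

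$$
\alpha'=\frac{g_\perp}{\|z\|}=-\frac{\|g_*\|\sin\alpha}{\|z\|}-(Q_\lambda\hat M)_\perp .
$$

The first term on the right has the sign opposite to $\alpha$, so $|\alpha|\le Cs$. This bounds $|\alpha'|$ for $s\le1$. For $s\ge1$ we use $|\alpha'|\le\|g\|/\|z\|$. Together these give $|\alpha'|\le Ce^{-cs}$ for all $s>0$.

For each $s>0$ we have $\|M\|\ge cR\min(s,1)$, so $h\to\infty$ as $R\to\infty$. By (10) and dominated convergence,

$$
\chi(\infty)=\alpha(\infty)-\int_0^\infty\frac{\alpha'}h\,ds\longrightarrow\alpha(\infty).
$$

The value $\alpha(\infty)$ is the angle from $Q_\lambda z_*$ to $z_*$. ∎

### A.3 Proof of Corollary 1

Take $p=2$, $d=3$, $W_1^{\rm init}=[0,I_2]$, and identity upper layers. The target data consist of one sequence with two tokens. The map $\varphi$ reads only the first token. It equals $(1,0,0)^\top$ on that token and vanishes when the token is masked. With a frozen linear decoder, the only mask whose loss depends on $\theta$ is the one that hides just the second token. The randomly masked objective therefore has the form (2), up to an additive constant. By choosing the decoder and the second token, we can realize any $Q$ and $M_*=Rz_*$.

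Source inputs have $\varphi(x)=(0,\zeta)$ with $\zeta\sim\mathcal N(0,I_2)$, and label $\operatorname{sign}(z_*\cdot\zeta)$. The head is $\operatorname{sign}(z_*\cdot f_\theta(x))$, so the pre-trained error is zero. Since $z_*$ is an eigenvector of $P(M_*)$ with positive eigenvalue, the trained prediction is $\operatorname{sign}(z_*^\top O_\lambda\zeta)$. Its error is the absolute angle of $O_\lambda$ divided by $\pi$. This is zero for $\lambda=0$ by Theorem 1.

Take $Q=\operatorname{diag}(\delta,\delta^3)$ and $z_*\propto(\delta,1)$. Then $Qz_*\propto(1,\delta)$. As $\delta\to0$, the angle between $Qz_*$ and $z_*$ tends to $\pi/2$, while the angle between $(I+Q)z_*$ and $z_*$ tends to zero. Choose $\delta$ small, then $R$ large, and apply Theorem 2. ∎

### A.4 Proof of Theorem 3

Translate so that $\theta_{\rm init}=0$ and $F(0)=0$, and rescale time to remove the factor $1/n$. The flow is

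$$
\dot\theta=\sum_\alpha G_\alpha\nabla F_\alpha(\theta),\qquad G=Q_\lambda(\varepsilon Y-F(\theta)).
$$

On a fixed ball around $0$, the smallest singular value of the Jacobian is bounded below. While the flow stays there, the loss decays exponentially. So $G=O(\varepsilon e^{-c\tau})$ and the path has length $O(\varepsilon)$. For small $\varepsilon$ it never leaves the ball, and it converges to a point with $F=\varepsilon Y$. As before, the case $\lambda=\infty$ justifies (3).

Along the path, the tangent kernel is $\Theta+O(\varepsilon)$. Variation of constants gives, after decreasing $c$,

$$
G=\varepsilon\dot\xi+O(\varepsilon^2e^{-c\tau}),\qquad\theta=\varepsilon J^\top\xi+O(\varepsilon^2).
$$

Since $\Pi\nabla F_\alpha(0)=0$, we have $\Pi\nabla F_\alpha(\theta)=\varepsilon\sum_\beta T_{\alpha\beta}\xi_\beta+O(\varepsilon^2)$. Put $z=\Theta^{-1}Y$ and $b=\sum_{\alpha,\beta} T_{\alpha\beta}z_\alpha z_\beta$. Integrating the flow, and then integrating by parts, gives

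$$
\Pi\theta_\lambda=\varepsilon^2\sum_{\alpha,\beta}T_{\alpha\beta}\int_0^\infty\xi_\beta\dot\xi_\alpha\,d\tau+O(\varepsilon^3)=\varepsilon^2(b-X_\lambda)+O(\varepsilon^3). \tag{11}
$$

Let $\Delta=\theta_{\lambda'}-\theta_\lambda=O(\varepsilon^2)$, and let $\bar\theta=\varepsilon J^\top z+O(\varepsilon^2)$ be the midpoint of the two limits. They have the same value of $F$, so $\langle\nabla F_\alpha(\bar\theta),\Delta\rangle=O(\varepsilon^4)$. Hence

$$
(J\Delta)_\alpha=-\varepsilon\langle\nabla^2F_\alpha J^\top z,\Delta\rangle+O(\varepsilon^4). \tag{12}
$$

In particular, $(I-\Pi)\Delta=O(\varepsilon^3)$. Together with (11), this proves the first claim.

Equation (12) now gives $\langle z,J\Delta\rangle=-\varepsilon^3\langle b,X_\lambda-X_{\lambda'}\rangle+O(\varepsilon^4)$. Therefore

$$
\begin{aligned}
\|\theta_{\lambda'}\|^2-\|\theta_\lambda\|^2&=2\langle\Pi\bar\theta,\Pi\Delta\rangle+2\varepsilon\langle z,J\Delta\rangle+O(\varepsilon^5)\\
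&=\varepsilon^4\big\langle(2b-X_\lambda-X_{\lambda'})-2b,\ X_\lambda-X_{\lambda'}\big\rangle+O(\varepsilon^5),
\end{aligned}
$$

which is the second claim. ∎

### A.5 Proof of Theorem 4

Indices $r,s$ denote samples and $i,j$ denote feature coordinates. All quantities are evaluated at initialization, and matrix norms without a subscript are operator norms.

**Step 1: basic estimates.** Let $D_r^l=\sqrt{2/m}\operatorname{diag}(\mathbf 1\{W_lx_r^{l-1}>0\})$ and $J_r^l=\partial x_r^l/\partial\theta$. Let $\delta^L_{ri}$ be the $i$-th coordinate vector, and set $\delta_{ri}^{l-1}=D_r^{l-1}W_l^\top\delta_{ri}^l$. Then $\nabla_{W_l}F_{ri}=\delta^l_{ri}(x_r^{l-1})^\top$.

We use the standard limits behind the tangent kernel (Yang, 2020). In probability, the products $x_r^l\cdot x_s^l$ converge to constants, $\|x_r^l\|\to\|x_r\|$, and $\delta_{ri}^l\cdot\delta_{si}^l\to\Lambda^l_{rs}$. Here $\Lambda^l$ is deterministic, positive semidefinite and independent of $i$. With probability tending to one no pre-activation is zero, so $F$ is a polynomial near $\theta_{\rm init}$.

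Since $\|W_l\|=O_P(\sqrt m)$ and $\|D_r^l\|\le\sqrt{2/m}$, induction gives $\|J_r^l\|=O_P(m^{-1/2})$.

For $l<L$, the vector $\delta^l_{ri}$ is the image of the $i$-th row of $W_L$ under a matrix that is independent of $W_L$ and has norm $O_P(m^{-1/2})$. Conditioning on $W_1,\dots,W_{L-1}$ therefore gives

$$
\delta^l_{ri}\cdot\delta^l_{sj}=O_P(m^{-1/2})\quad(i\ne j),\qquad v\cdot\delta^l_{ri}=O_P(m^{-1/2}\|v\|) \tag{13}
$$

for every $v$ independent of $W_L$. The first estimate is trivial for $l=L$.

**Step 2: Hessian–gradient products.** Let $\partial$ denote differentiation in the direction $\nabla F_{sj}$. The $W_l$-block of $\nabla^2F_{ri}\nabla F_{sj}$ is

$$
(\partial\delta_{ri}^l)(x_r^{l-1})^\top+\delta_{ri}^l(\partial x_r^{l-1})^\top .
$$

We have $\partial\delta^L_{ri}=0$, $\partial x_r^0=0$, and for $l\ge2$,

$$
\partial\delta_{ri}^{l-1}=D_r^{l-1}W_l^\top\partial\delta_{ri}^l+D_r^{l-1}x_s^{l-1}\,(\delta_{sj}^l\cdot\delta_{ri}^l),\qquad
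\partial x_r^{l-1}=J_r^{l-1}(J_s^{l-1})^\top W_l^\top\delta_{sj}^l .
$$

Thus every $T_{ri,sj}$ has norm $O_P(m^{-1/2})$. If $i\ne j$, then (13) gives $\|\partial\delta_{ri}^l\|=O_P(m^{-1})$.

Fix $l\ge2$, and let $R_l$ project onto $\operatorname{span}_r\{x_r^{l-1}\}$. Let $\mathcal G_l$ be the $\sigma$-field generated by $W_lR_l$ and all the other layers. The quantities $x^{l-1}_r$, $J_r^{l-1}$ and $\delta^l_{ri}$ are $\mathcal G_l$-measurable. For an independent copy $W_l'$, the matrix

$$
\tilde W_l=W_l(I-R_l)+W_l'R_l
$$

is standard Gaussian and independent of $\mathcal G_l$. Put $g_{sj}^l=\tilde W_l^\top\delta_{sj}^l$. Then

$$
W_l^\top\delta^l_{sj}-g^l_{sj}=R_lW_l^\top\delta^l_{sj}-R_lW_l'^\top\delta^l_{sj}.
$$

Both terms have norm $O_P(1)$. The second, and the first when $l=L$, is a Gaussian vector with variance $O_P(1)$ per coordinate, projected onto at most $n$ dimensions. For the first when $l<L$, apply (13) to $v=W_lu$, with $u$ running over an orthonormal basis of the range of $R_l$.

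For $i\ne j$, the $W_1$-block is therefore $O_P(m^{-1})$. Up to an error of the same order, the $W_l$-block for $l\ge2$ is

$$
\delta_{ri}^l\big(J_r^{l-1}(J_s^{l-1})^\top g_{sj}^l\big)^\top . \tag{14}
$$

Given $\mathcal G_l$, the inner product of (14) with any $\nabla_{W_l}F_{r'i'}$ is a centered Gaussian with standard deviation $O_P(m^{-1})$. Since $\|\Theta^{-1}\|=O_P(1)$, applying $\Pi$ changes the product by only $O_P(m^{-1})$. So (14) also describes $T_{ri,sj}$.

**Step 3: a Gram matrix.** Drop the superscript $l-1$ and put $N=J_sJ_r^\top J_{r'}J_{s'}^\top$. This is a $\mathcal G_l$-measurable $m\times m$ matrix with $\|N\|=O_P(m^{-2})$. The Gaussian form $(g^l_{sj})^\top Ng^l_{s'j}$ has conditional mean $(\delta^l_{sj}\cdot\delta^l_{s'j})\operatorname{tr}N$. Its conditional standard deviation is $O_P(\|N\|_F)=O_P(m^{-3/2})$. For $i\ne j$, (13) and (14) now give

$$
m\langle T_{ri,sj},T_{r'i,s'j}\rangle=m\sum_{l=2}^L\Lambda^l_{rr'}\Lambda^l_{ss'}\operatorname{tr}(J_r^\top J_{r'}J_{s'}^\top J_s)+o_P(1),
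$$

$$
m\langle T_{ri,sj},T_{s'j,r'i}\rangle=o_P(1).
$$

Let $e_a$ be orthonormal eigenvectors of $K$, with eigenvalues $\kappa_a$. From now on we use them as sample coordinates. Define

$$
Z_a^l=\sum_{r,r'}(e_a)_r(e_a)_{r'}\Lambda^l_{rr'}(J_r^{l-1})^\top J_{r'}^{l-1},\qquad\Gamma_{ab}=m\sum_{l=2}^L\operatorname{tr}(Z_a^lZ_b^l).
$$

Then, for $i\ne j$,

$$
m\|T_{ai,bj}\|^2=\Gamma_{ab}+o_P(1),\qquad m\langle T_{ai,bj},T_{bj,ai}\rangle=o_P(1). \tag{15}
$$

Each $Z_a^l$ is positive semidefinite because $\Lambda^l$ is. Hence $\Gamma$ is a Gram matrix with nonnegative entries.

Its trace is bounded away from zero. Indeed, $\Lambda^L$ is the all-ones matrix, so $Z_a^L$ has rank at most $m$ and $\Gamma_{aa}\ge(\operatorname{tr}Z_a^L)^2$. Also,

$$
\sum_a\operatorname{tr}Z_a^L=\sum_r\|J_r^{L-1}\|_F^2\ge\sum_r\|D_r^{L-1}\|_F^2\,\|x_r^{L-2}\|^2\longrightarrow\sum_r\|x_r\|^2>0 .
$$

So there is a constant $c_0>0$ such that $\operatorname{tr}\Gamma\ge c_0$ with probability tending to one.

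**Step 4: averaging over $Y$.** The integrals in (4) are quadratic forms in $Y$ whose coefficients are continuous in $\Theta\succ0$. Replacing $\Theta$ by its limit in these integrals changes $\mathcal E_m$ by $o_P(1/m)$.

After this replacement, the coordinate $\alpha=(a,i)$ satisfies $\xi_\alpha=z_\alpha(1-e^{-\rho_\alpha\tau})$, with $\rho_\alpha=\kappa_aq_i(\lambda)$ and independent $z_\alpha\sim\mathcal N(0,\kappa_a^{-2})$. The sum (4) becomes

$$
\frac12\sum_\alpha z_\alpha^2T_{\alpha\alpha}+\sum_{\alpha<\beta}z_\alpha z_\beta\,\frac{\rho_\alpha T_{\alpha\beta}+\rho_\beta T_{\beta\alpha}}{\rho_\alpha+\rho_\beta}.
$$

The monomials $z_\alpha z_\beta$ with $\alpha<\beta$ are orthogonal in $L^2$ to one another and to all squares $z_\gamma^2$. The first sum does not depend on $\lambda$, and neither do the pairs with $i=j$. For the other pairs we use (15) and the identity

$$
\frac{\rho^2+\rho'^2}{(\rho+\rho')^2}=1-\frac12\operatorname{sech}^2\Big(\frac12\log\frac\rho{\rho'}\Big).
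$$

With $v_{ij}(\lambda)=\log(q_i(\lambda)/q_j(\lambda))$, we obtain

$$
m\big(\mathcal E_m(\lambda')-\mathcal E_m(\lambda)\big)=\frac14\sum_{i\ne j}\Big[\psi_\Gamma(v_{ij}(\lambda))-\psi_\Gamma(v_{ij}(\lambda'))\Big]+o_P(1), \tag{16}
$$

where

$$
\psi_\Gamma(v)=\sum_{a,b}\frac{\Gamma_{ab}}{\kappa_a^2\kappa_b^2}\operatorname{sech}^2\frac{v+\log(\kappa_a/\kappa_b)}2 .
$$

**Step 5: the sign.** Let $\mathcal C$ be the compact set of positive semidefinite $n\times n$ matrices with nonnegative entries and trace one. The main term of (16) is linear in $\Gamma$. By Step 3, it suffices to bound that term below by a positive constant on $\mathcal C$.

For part 1, use the Fourier representation

$$
\operatorname{sech}^2(v/2)=\int_{\mathbb R}\frac{2w}{\sinh\pi w}\,e^{\mathrm iwv}\,dw .
$$

It gives

$$
\psi_\Gamma(0)-\psi_\Gamma(v)=\int_{\mathbb R}\frac{2w}{\sinh\pi w}(1-\cos wv)\sum_{a,b}\Gamma_{ab}\,\kappa_a^{-2+\mathrm iw}\kappa_b^{-2-\mathrm iw}\,dw .
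$$

For $\Gamma\in\mathcal C$, the inner sum is nonnegative because $\Gamma\succeq0$. It is positive near $w=0$ because $\Gamma$ is nonzero and has nonnegative entries. Thus $\psi_\Gamma(0)>\psi_\Gamma(v)$ whenever $v\ne0$.

All $v_{ij}(0)$ vanish, while some $v_{ij}(\lambda')$ does not. So the main term of (16) is positive on $\mathcal C$ at $\lambda=0$. By continuity and compactness, it is bounded below by a positive constant on $\mathcal C\times[0,\lambda_0]$ for some $\lambda_0>0$. This proves part 1.

For part 2, pair the terms $(a,b)$ and $(b,a)$, and put $u=\log(\kappa_a/\kappa_b)$. We have

$$
\operatorname{sech}^2\frac{v+u}2+\operatorname{sech}^2\frac{v-u}2=\frac{4(1+\cosh u\cosh v)}{(\cosh u+\cosh v)^2}.
$$

The derivative of the right side with respect to $\cosh v$ has the sign of $\cosh^2u-\cosh u\cosh v-2$. The bound on the condition number says that $\cosh u\le2$, which makes this negative for $v\ne0$. Hence $\psi_\Gamma$ is strictly decreasing in $|v|$.

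The quantity $|v_{ij}(\lambda)|$ is strictly increasing on $[0,\infty]$ when the $i$-th and $j$-th eigenvalues of $Q$ differ, and is zero otherwise. The main term of (16) is therefore positive on $\mathcal C$ for every $\lambda<\lambda'$, and compactness completes the proof. ∎
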